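# On the Minimax Rate of Inverse Covariance Estimation with Sparse Block Cholesky Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When variables fall into ordered groups with no ordering inside a group, their inverse covariance matrix can be modeled through sparse block Cholesky factors. Kang, Lian and Deng (2023) gave a Frobenius error bound for this model under two-sided eigenvalue bounds. We determine the minimax rate under the same eigenvalue bounds for every sample size, every grouping and every sparsity level. The rate improves their bound by up to a factor $\log p$, and convex programs attain it without knowledge of the sparsity. We also remove the lower eigenvalue bound. If the largest eigenvalue is at most $\theta$, a penalized score matching estimator has squared Frobenius risk at most $C\theta^2(p+H)/n$, where $H$ is the combinatorial entropy of the supports and $C$ is an absolute constant. This bound needs no condition on the sample size, the group sizes, the degrees or the condition number.

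**Keywords:** Chain graph, minimax rate, modified Cholesky decomposition, score matching, variable ordering.

## 1 Introduction

The inverse covariance matrix $\Omega$ of a Gaussian vector $X\in\mathbb R^p$ determines its conditional independence graph and its linear prediction rules. It has of order $p^2$ free entries, so estimation from $n$ observations usually relies on sparsity. The appropriate form of sparsity depends on what is known about the order of the variables.

One line of work assumes a full ordering and regularizes the modified Cholesky factor (Pourahmadi, 1999; Huang et al., 2006). For a factor with $s$ nonzero entries, Verzelen (2010) obtained the minimax rate $(p+s\log p)/n$ in Kullback–Leibler loss and derived Frobenius rates from it. His oracle inequality needs no eigenvalue assumption. It does restrict the size of each regression in terms of $n$, and its remainder depends on $\Omega$.

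A second line assumes no ordering and takes $\Omega$ itself to be sparse. The graphical lasso (Yuan and Lin, 2007) has squared Frobenius error $O_p((p+s)\log p/n)$ under two-sided eigenvalue bounds (Rothman et al., 2008; Lam and Fan, 2009). Cai, Liu and Zhou (2016) found minimax rates under bounds on the sparsity and the $\ell_1$ norm of every column.

Between these cases, the variables form $M$ ordered groups of sizes $p_1,\dots,p_M$. This is a Gaussian chain graph model (Andersson, Madigan and Perlman, 2001). Its estimation was studied for two groups by Rothman, Levina and Zhu (2010) and Cai et al. (2013), and for several groups by Lin et al. (2016). The work closest to ours is Kang, Lian and Deng (2023), who introduced the block Cholesky decomposition (BCD) estimator. Let $s_T$ count the nonzero regression coefficients between groups, and let $s_{D_j}$ count the nonzero off-diagonal entries of the $j$th residual inverse covariance matrix. Their Theorem 2 states that the squared Frobenius error is

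$$
O_p\Big(\frac{s_T\log p+\sum_{j=1}^M(s_{D_j}+p_j)\log p_j}{n}\Big). \tag{1.1}
$$

It assumes that the eigenvalues of $\Omega$ lie in $(1/\theta,\theta)$, together with a growth condition on the $p_j$. To our knowledge, the minimax rate for a general grouping has not been determined.

We improve this theorem in three ways.

1. We replace the numerator of (1.1) by $p+H$, where $H$ is defined in (2.2). The new bound holds for every $n$, has an absolute constant, and requires only an upper bound on the eigenvalues (Theorem 1).
2. Under two-sided eigenvalue bounds, we obtain a rate at least as fast by convex programming, although the likelihood is not jointly convex in the factors (Theorem 2).
3. We prove a matching lower bound for all sample sizes, groupings and sparsity levels (Theorem 3).

The upper bounds are proved for new estimators. We make no claim that the alternating algorithm of Kang, Lian and Deng attains them.

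Section 2 defines the estimators and relates them to earlier methods. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 The Proposed Method

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle B_1,B_2\rangle=\operatorname{tr}(B_1'B_2)$. The positive constants $C,c$ are absolute, while $C_\kappa,c_\kappa$ depend only on $\kappa$. Their values may change between lines.

### 2.1 Block Cholesky Decomposition and Its Complexity

Split $X\sim N_p(0,\Omega^{-1})$ into consecutive groups $X^{(1)},\dots,X^{(M)}$. Let $Z^{(j)}$ collect the $q_j=p_1+\dots+p_{j-1}$ variables that precede group $j$. Regression on these variables gives $X^{(j)}=A_jZ^{(j)}+\epsilon_j$, where $\epsilon_j$ is independent of $Z^{(j)}$ and has covariance $D_j$.

Let $A$ be the strictly block lower triangular matrix with block rows $A_j$, and put $K_j=D_j^{-1}$. Then

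$$
\Omega=T'KT,\qquad T=I-A,\qquad K=\operatorname{diag}(K_1,\dots,K_M). \tag{2.1}
$$

Every positive definite matrix has exactly one decomposition of this form.

We divide the positions below the diagonal into *cells*. A cell $b$ has a size $N_b$ and a rank parameter $r_b$.

- For $j\ge2$, the *regression cell* of group $j$ holds the entries of $A_j$. It has $N_b=p_jq_j$ and $r_b=\min(p_j,q_j)$.
- If $p_j\ge2$, the *residual cell* of group $j$ holds the entries of $K_j$ below the diagonal. It has $N_b=p_j(p_j-1)/2$ and $r_b=p_j$.

There are at most $p$ cells. For a vector $\mathbf s=(s_b)$ of integers with $0\le s_b\le N_b$, define

$$
H(\mathbf s)=\sum_b h_b(s_b),\qquad h_b(s)=s\log(eN_b/s),\qquad h_b(0)=0. \tag{2.2}
$$

On $[0,N_b]$ the function $h_b$ is nondecreasing and $h_b(s)\ge s$. Also $\binom{N_b}{s}\le e^{h_b(s)}$. Let $s_b(\Omega)$ be the number of nonzero entries in cell $b$ of the factors of $\Omega$, and write $H(\Omega)=H(\mathbf s(\Omega))$.

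### 2.2 Parameter Estimation

Let the $n\times p$ matrix $\mathbb X$ have independent $N_p(0,\Sigma_0)$ rows, with $\Omega_0=\Sigma_0^{-1}=T_0'K_0T_0$. Suppose that $\Omega_0\preceq\theta I$.

The first estimator is based on the criterion

$$
L_\lambda(\Omega)=\ell(\Omega)+\lambda\theta H(\Omega),\qquad 
\ell(\Omega)=\tfrac12\|\mathbb X\Omega\|_F^2-n\operatorname{tr}\Omega .
$$

Let $\hat\Omega$ be any measurable choice such that

$$
0\prec\hat\Omega\preceq\theta I,\qquad L_\lambda(\hat\Omega)\le\inf_{0\prec\Omega\preceq\theta I}L_\lambda(\Omega)+\theta. \tag{2.3}
$$

Such a choice exists. Indeed, $\ell$ is continuous and bounded below on the feasible set, so it suffices to search a countable set that is dense within each of the finitely many support patterns.

The second estimator avoids the search over supports. It uses a number $\kappa>1$ for which $\Omega_0\succeq(\theta/\kappa)I$. For $u\in\mathbb R^q$, let $|u|_{(1)}\ge\dots\ge|u|_{(q)}$ be its ordered absolute entries, and put

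$$
|u|_*=\sum_{l=1}^q w_l|u|_{(l)},\qquad w_l=\sqrt{\log(eq/l)}.
$$

For an $m\times(q+1)$ matrix $\mathbb Y$ and a column index $i$, define

$$
\hat v(\mathbb Y,i)=\arg\min_{v\in\mathcal V_i}\Big\{\frac{\|\mathbb Yv\|^2}{2m}-v_i+\frac{9\kappa^2}{\sqrt m}|v_{-i}|_*\Big\},\qquad
\mathcal V_i=\{v:\|v\|\le1,\ v_i\ge\kappa^{-2}\}. \tag{2.4}
$$

Here $v_{-i}$ omits coordinate $i$, and ties are resolved by taking the minimizer of least norm.

**Algorithm 1**

Input: the data $\mathbb X$ with $n\ge2$, and the numbers $\theta,\kappa$.

*Step 0.* Take two disjoint sets of $m=\lfloor n/2\rfloor$ rows of $\sqrt\theta\,\mathbb X$, and call them $\mathbb X_1$ and $\mathbb X_2$.

*Step 1.* For each variable $i$ in a group $j\ge2$, apply (2.4) to the columns $\{1,\dots,q_j,i\}$ of $\mathbb X_1$. Use $-\hat v_{-i}/\hat v_i$ as the first $q_j$ entries of row $i$ of $\bar A$. All other entries of $\bar A$ are zero.

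*Step 2.* Let $\tilde T$ be the Frobenius projection of $I-\bar A$ onto the block lower triangular matrices with identity diagonal blocks and spectral norm at most $\sqrt\kappa$. Denote its $j$th block row by $\tilde T_{[j]}$.

*Step 3.* For each $j$, form the matrix with columns $\hat v(\mathbb X_2\tilde T_{[j]}',i)$, $i=1,\dots,p_j$. Let $\bar K_j$ be its Frobenius projection onto the symmetric matrices with eigenvalues in $[1/\kappa,1]$.

*Step 4.* Output $\tilde K=\theta\operatorname{diag}(\bar K_1,\dots,\bar K_M)$ and $\tilde\Omega=\tilde T'\tilde K\tilde T$.

The algorithm consists of at most $2p$ convex programs of the form (2.4) and $M+1$ convex projections. Each can be solved to any prescribed accuracy in polynomial time. Both $\hat\Omega$ and $\tilde\Omega$ are positive definite, and neither uses the sparsity of $\Omega_0$.

### 2.3 Comparison and Connection with Existing Methods

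The loss $\ell$ is the Gaussian score matching loss of Hyvärinen (2005), also called the D-trace loss (Zhang and Zou, 2014). The penalty in $L_\lambda$ follows Birgé and Massart (2001). Program (2.4) combines the columnwise loss of Liu and Luo (2015) with the sorted $\ell_1$ norm of Bogdan et al. (2015). Regressing first and then analyzing the residuals is the strategy of Cai et al. (2013). Our analysis of (2.4) adapts Bellec, Lecué and Tsybakov (2018) and Raskutti, Wainwright and Yu (2010). The bounded feasible set lets us omit their sample size conditions.

Results for $M=1$ or $M=p$ do not cover a general grouping. The matrix $\Omega$ need not be sparse, since one full row of $A_M$ can fill its leading $q_M\times q_M$ block. Moreover, without a lower eigenvalue bound the diagonal of $D_j$ can be arbitrarily large, so the separate regressions can be arbitrarily noisy.

For this reason (2.3) fits both factors together. The main step in its analysis is Lemma 2, a uniform quadratic lower bound for $\ell$ on any model with a cubic parametrization. Its proof uses the denoising form of score matching (Vincent, 2011) and Gaussian decoupling (Arcones and Giné, 1993). It retains a quadratic offset, as in Liang, Rakhlin and Sridharan (2015), and this offset absorbs the large eigenvalues of $\Sigma_0$.

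## 3 Theoretical Properties

For $\theta>0$ and $1<\kappa\le\infty$, define

$$
\mathcal P(\mathbf s,\theta,\kappa)=\{\Omega\succ0:\ (\theta/\kappa)I\preceq\Omega\preceq\theta I,\ \ s_b(\Omega)\le s_b\text{ for all }b\}.
$$

The eigenvalue assumption behind (1.1) corresponds to $\kappa=\theta^2$. The value $\kappa=\infty$ imposes no lower bound. Put

$$
R(\mathbf s)=\frac pn+\sum_b\rho_b,\qquad \rho_b=\min\Big\{\frac{h_b(s_b)}n,\ s_b,\ r_b\Big\}.
$$

Thus $R(\mathbf s)\le(p+H(\mathbf s))/n$. The following results hold for every choice of $M$ and $p_1,\dots,p_M$.

**Theorem 1.** *There is an absolute constant $\lambda_0$ with the following property. Let $\lambda\ge\lambda_0$, $n\ge1$ and $0\prec\Omega_0\preceq\theta I$, and let $\hat\Omega$ satisfy (2.3).*

*(a) For every $x>0$, with probability at least $1-e^{-x}$,*

$$
\|\hat\Omega-\Omega_0\|_F^2\le4\lambda\theta^2\,\frac{p+H(\Omega_0)+x}{n}.
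$$

*(b) The risk satisfies*

$$
\mathrm E\|\hat\Omega-\Omega_0\|_F^2\le\inf_{0\prec\Omega\preceq\theta I}\Big\{2\theta\|\Sigma_0^{1/2}(\Omega-\Omega_0)\|_F^2+4\lambda\theta^2\,\frac{p+H(\Omega)}n\Big\}.
$$

**Theorem 2.** *Let $n\ge2$, $\kappa<\infty$ and $\Omega_0\in\mathcal P(\mathbf s,\theta,\kappa)$. The output of Algorithm 1 satisfies*

*(a) $\mathrm E\|\tilde T-T_0\|_F^2\le C_\kappa R(\mathbf s)$ and $\mathrm E\|\tilde K-K_0\|_F^2\le C_\kappa\theta^2R(\mathbf s)$;*

*(b) $\mathrm E\|\tilde\Omega-\Omega_0\|_F^2\le C_\kappa\theta^2R(\mathbf s)$.*

**Theorem 3.** *For all $n\ge1$, all $\mathbf s$, all $\theta>0$ and all $1<\kappa\le\infty$,*

$$
\mathfrak M(\mathbf s,\theta,\kappa):=\inf_{\check\Omega}\ \sup_{\Omega_0\in\mathcal P(\mathbf s,\theta,\kappa)}\mathrm E\|\check\Omega-\Omega_0\|_F^2\ \ge\ c_\kappa\theta^2R(\mathbf s),
$$

*where the infimum is over all estimators. For $\kappa\ge3$ the constant is absolute.*

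Theorems 2 and 3, with the constant estimator $\theta I$ when $n=1$, give the minimax rate

$$
c_\kappa\theta^2R(\mathbf s)\le\mathfrak M(\mathbf s,\theta,\kappa)\le C_\kappa\theta^2R(\mathbf s)\qquad(1<\kappa<\infty). \tag{3.1}
$$

If $h_b(s_b)\le n\min(s_b,r_b)$ for every cell, then Theorems 1 and 3 give

$$
c\,\theta^2\frac{p+H(\mathbf s)}n\le\mathfrak M(\mathbf s,\theta,\kappa)\le C\theta^2\frac{p+H(\mathbf s)}n\qquad\text{uniformly in }3\le\kappa\le\infty. \tag{3.2}
$$

The condition for (3.2) is automatic when $H(\mathbf s)\le n$. It also permits $p$ and $H(\mathbf s)$ to be much larger than $n$. We add four remarks.

First, we compare the rates. A residual cell has $s_b=s_{D_j}/2$, so

$$
p+H\le p+2s_T\log(ep)+\sum_js_{D_j}\log(ep_j).
$$

Our bounds are therefore never of larger order than (1.1). For singleton groups, $\log p_j$ in (1.1) must be read as $\log(ep_j)$, since otherwise (1.1) would vanish for $M=p$ and $s_T=0$. With a fixed number of equal groups and at most $p/\log p$ nonzero off-diagonal entries, the rate falls from $p\log p/n$ to $p/n$. With the same groups and a fixed fraction of each cell filled, it falls from $p^2\log p/n$ to $p^2/n$.

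Second, for fixed $\theta$ and $\kappa\in(1,\infty]$, the minimax risk tends to zero if and only if $p+H(\mathbf s)=o(n)$. Sufficiency follows from Theorem 1. Necessity follows from Theorem 3, because $R(\mathbf s)<1$ forces $\rho_b=h_b(s_b)/n$ in every cell.

Third, a lower eigenvalue bound fails in natural models for ordered groups. Take groups of equal size with $X^{(j)}=X^{(j-1)}+\epsilon_j$ and $D_j=I$. Then $\|\Omega_0\|\le4$, while the smallest eigenvalue is of order $M^{-2}$. This is the simplest model for cumulative measurements, such as the weekly totals analyzed by Kang, Lian and Deng. Theorem 1 covers it with $\theta=4$ for every $M$.

Fourth, in the regime where consistency is possible, $\theta$ need not be known. Set aside $n_0\ge16p$ observations, with sample covariance matrix $S_0$. The extreme singular values of an $n_0\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt{n_0}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence $\Sigma_0/4\preceq S_0\preceq9\Sigma_0/4$ with probability at least $1-2e^{-n_0/32}$. On this event, $\theta=\frac94\|S_0^{-1}\|$ lies between $\|\Omega_0\|$ and $9\|\Omega_0\|$. Theorem 1(a) then applies to the remaining observations for every positive definite $\Omega_0$.

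## 4 Discussion

Equation (3.1) gives the minimax Frobenius rate of the block Cholesky model under two-sided eigenvalue bounds. Equation (3.2) shows that, in its range, the smallest eigenvalue has no effect on the order of the risk. The results are theoretical, and the constants have not been optimized for numerical use.

Several questions remain. The estimator (2.3) requires a nonconvex search, whereas the constant for Algorithm 1 grows with $\kappa$. We do not know whether a polynomial-time method can satisfy Theorem 1. For $\kappa=\infty$, our upper and lower bounds can differ when some cell violates the condition for (3.2). Finally, the proof of Lemma 2 uses normality, and other distributions would need a different argument.

## Appendix

We first prove four lemmas. Lemmas 1 and 2 are used for Theorem 1, Lemma 3 for Theorem 2, and Lemma 4 for Theorem 3. Besides Dudley's entropy bound and Fano's inequality, we use the following results.

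- **(F1) Gaussian concentration.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$. The same holds with a median in place of the mean.
- **(F2) Warren's bound** (Goldberg and Jerrum, 1995). If $k\ge d$, then $k$ polynomials of degree at most $a$ in $d$ real variables realize at most $(8eak/d)^d$ sign vectors in $\{-1,0,1\}^k$.
- **(F3)** (Haussler, 1995). Let a class of sets have VC dimension at most $V$, let $P$ be a probability measure, and let $0<\varepsilon\le1$. A subfamily whose pairwise symmetric differences have measure at least $\varepsilon$ has at most $e(V+1)(2e/\varepsilon)^V$ members.
- **(F4)** (Gordon, 1988). Let $\mathbb G$ be a standard Gaussian matrix with $m$ rows, $g$ a standard Gaussian vector, and $\mathcal S$ a nonempty closed subset of the unit sphere. Then $\mathrm E\min_{y\in\mathcal S}\|\mathbb Gy\|\ge\sqrt{m-1}-\mathrm E\max_{y\in\mathcal S}\langle g,y\rangle$.
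- **(F5)** (Marcus, Spielman and Srivastava, 2015, Sections 3 and 4). Let $y_1,\dots,y_k$ be independent random vectors with finite support. Then $\mathrm E\det(xI-\sum_l y_ly_l')$ has only real roots. With positive probability, the largest eigenvalue of $\sum_l y_ly_l'$ is at most the largest root.

The first lemma must be free of the ambient dimension, which enters logarithmically in the general covering bounds of Zhang and Kileel (2023). We therefore pass through the VC dimension of half-spaces, a device used for sparse vectors by Bilyk and Lacey (2015).

**Lemma 1.** *Let $d\ge1$, and let $f:\mathbb R^d\to\mathbb R^N$ have polynomial coordinates of degree at most $6$. For $g\sim N(0,I_N)$, put*

$$
Z=\sup_{t:f(t)\ne0}\frac{|\langle f(t),g\rangle|}{\|f(t)\|},
$$

*with $Z=0$ if $f\equiv0$. Then $\mathrm E\,e^{Z^2/4}\le e^{C_0d}$ for an absolute constant $C_0$.*

*Proof.* Suppose the sets $\{y:\langle f(t),y\rangle>0\}$, $t\in\mathbb R^d$, shatter $11d$ points. Then (F2) gives $2^{11d}\le(528e)^d$, which is false. So their VC dimension is less than $11d$.

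For unit vectors $u,v$, the symmetric difference of the corresponding half-spaces has standard Gaussian measure $\angle(u,v)/\pi\ge\|u-v\|/\pi$. By (F3), the set $\{\pm f(t)/\|f(t)\|:f(t)\ne0\}$ has metric entropy at most $Cd\log(C/\varepsilon)$ at each scale $\varepsilon\le2$. Dudley's bound gives $\mathrm EZ\le C\sqrt d$.

The function $Z$ is $1$-Lipschitz in $g$. By (F1), $\zeta=(Z-\mathrm EZ)_+$ satisfies $\mathrm E\,e^{3\zeta^2/8}\le4$. The lemma follows from $Z^2\le3(\mathrm EZ)^2+\frac32\zeta^2$. ∎

**Lemma 2.** *Let $0\prec\Omega_0\preceq I$. Let $F$ map $\mathbb R^d$ into the symmetric $p\times p$ matrices, with entries that are polynomials of degree at most $3$. Put*

$$
Y=\sup\Big\{\frac n4\|\Omega-\Omega_0\|_F^2-\ell(\Omega)+\ell(\Omega_0):\ \Omega\in F(\mathbb R^d),\ 0\preceq\Omega\preceq I\Big\}.
$$

*Then $\mathrm E\,e^{Y/80}\le e^{C_0d}$ for every $n\ge1$.*

*Proof.* Since $\Sigma_0\succeq I$, we may realize the data as $\mathbb X=\mathbb G+\mathbb W$. Here $\mathbb G$ is standard Gaussian, $\mathbb W$ has independent $N(0,\Sigma_0-I)$ rows, and the two matrices are independent. Gaussian conditioning gives $\mathrm E(\mathbb G\mid\mathbb X)=\mathbb X\Omega_0$. Let $\mathbb G_*$ be a copy of $\mathbb G$, independent of $(\mathbb G,\mathbb W)$.

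Take $\Omega$ as in the supremum and put $\Delta=\Omega-\Omega_0$. This matrix is symmetric, and $\|\Delta\|\le1$. We have

$$
\ell(\Omega)-\ell(\Omega_0)=\tfrac12\|\mathbb X\Delta\|_F^2+\langle\mathbb X\Delta,\mathbb X\Omega_0\rangle-n\operatorname{tr}\Delta .
$$

Also $\mathrm E\langle\mathbb G_*\Delta,\mathbb G_*\rangle=n\operatorname{tr}\Delta$ and $\mathrm E\|\mathbb G_*\Delta\|_F^2=n\|\Delta\|_F^2$. Integrating against the Gaussian conditional law therefore gives, simultaneously for all such $\Omega$,

$$
\ell(\Omega)-\ell(\Omega_0)-\frac n4\|\Delta\|_F^2=\mathrm E\{J(\Delta)\mid\mathbb X\}, \tag{A.1}
$$

where

$$
J(\Delta)=\tfrac12\|\mathbb X\Delta\|_F^2+\langle\mathbb X\Delta,\mathbb G\rangle-\langle\mathbb G_*\Delta,\mathbb G_*\rangle-\tfrac14\|\mathbb G_*\Delta\|_F^2 .
$$

Substituting $\mathbb X=\mathbb G+\mathbb W$ yields $J=J_1+J_2$, with

$$
\begin{aligned}
J_1&=\tfrac12\|\mathbb W\Delta\|_F^2+\langle\mathbb W\Delta(I+\Delta),\mathbb G\rangle,\\
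J_2&=\tfrac12\|\mathbb G\Delta\|_F^2-\tfrac14\|\mathbb G_*\Delta\|_F^2+\langle\mathbb G\Delta,\mathbb G\rangle-\langle\mathbb G_*\Delta,\mathbb G_*\rangle .
\end{aligned}
$$

The matrices $\mathbb U=(\mathbb G+\mathbb G_*)/\sqrt2$ and $\mathbb V=(\mathbb G-\mathbb G_*)/\sqrt2$ are independent and standard Gaussian. In terms of them,

$$
J_2=\tfrac18\|\mathbb U\Delta\|_F^2+\tfrac18\|\mathbb V\Delta\|_F^2+\langle\mathbb U\Delta(2I+\tfrac34\Delta),\mathbb V\rangle .
$$

Write $\Delta_t=F(t)-\Omega_0$. Let $Z_1$ be the supremum in Lemma 1 for $f(t)=\mathbb W\Delta_t(I+\Delta_t)$ and $g=\mathbb G$. Let $Z_2$ be the one for $f(t)=\mathbb U\Delta_t(2I+\frac34\Delta_t)$ and $g=\mathbb V$. Both maps have degree at most $6$ in $t$. Conditioning on $\mathbb W$ and on $\mathbb U$, respectively, gives $\mathrm E\,e^{Z_k^2/4}\le e^{C_0d}$ for $k=1,2$.

Since $\|I+\Delta\|\le2$ and $\|2I+\frac34\Delta\|\le3$,

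$$
\begin{aligned}
J_1&\ge\tfrac12\|\mathbb W\Delta\|_F^2-2Z_1\|\mathbb W\Delta\|_F\ge-2Z_1^2,\\
J_2&\ge\tfrac18\|\mathbb U\Delta\|_F^2-3Z_2\|\mathbb U\Delta\|_F\ge-18Z_2^2 .
\end{aligned}
$$

By (A.1), $Y\le\mathrm E(2Z_1^2+18Z_2^2\mid\mathbb X)$. Two applications of Jensen's inequality give

$$
\mathrm E\,e^{Y/80}\le\tfrac1{10}\mathrm E\,e^{Z_1^2/4}+\tfrac9{10}\mathrm E\,e^{Z_2^2/4}\le e^{C_0d}.\qquad∎
$$

The next lemma assumes no relation between the sparsity $k$ and the sample size $m$.

**Lemma 3.** *Let $\mathbb Y$ have $m\ge1$ independent $N_{q+1}(0,\Gamma)$ rows, where $q\ge0$ and $I\preceq\Gamma\preceq\kappa^2I$. Put $v^*=\Gamma^{-1}e_i$. If $u\in\mathcal V_i$ and $u_{-i}$ has $k$ nonzero entries, then*

$$
\mathrm E\|\hat v(\mathbb Y,i)-v^*\|^2\le C_\kappa\Big\{\|u-v^*\|^2+\frac{1+k\log(eq/k)}m\Big\},
$$

*where $k\log(eq/k)=0$ for $k=0$.*

*Proof.* We abbreviate $|\delta_{-i}|_*$ to $|\delta|_*$.

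*A Gaussian bound.* Let $g$ be centered Gaussian with covariance at most $\kappa^2I$. We claim that there is a random variable $\zeta\ge0$ with $\mathrm E\zeta^2\le C_\kappa$ such that

$$
|\langle g,\delta\rangle|\le3\kappa|\delta|_*+\zeta\|\delta\|\qquad\text{for all }\delta. \tag{A.2}
$$

For $q=0$, take $\zeta=|g_i|$. Otherwise, let $\mathcal Q=\{y\in\mathbb R^q:|y|_{(l)}\le3\kappa w_l\text{ for all }l\}$ and $\zeta=|g_i|+\operatorname{dist}(g_{-i},\mathcal Q)$. The rearrangement inequality gives (A.2).

By Markov's inequality, $\sum_{l\ne i}\exp(g_l^2/(4\kappa^2))\le2\sqrt2\,q$ with probability at least $1/2$. On this event,

$$
|g_{-i}|_{(l)}^2\le4\kappa^2\log(2\sqrt2\,q/l)\le9\kappa^2w_l^2\qquad\text{for all }l.
$$

So the distance has median zero. It is a $\kappa$-Lipschitz function of a standard Gaussian vector, and (F1) proves the claim.

*Curvature.* Let

$$
\mathcal S=\{\Gamma^{1/2}\delta:\|\Gamma^{1/2}\delta\|=1,\ |\delta|_*\le\sqrt m/(12\kappa)\}.
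$$

By (A.2), its Gaussian width is at most $\sqrt m/4+C_\kappa$. By (F4) and (F1), outside an event of probability at most $C_\kappa e^{-cm}$, we have $\|\mathbb Y\Gamma^{-1/2}y\|\ge\sqrt m/2$ for all $y\in\mathcal S$.

When this holds, every $\delta$ satisfies either $\|\mathbb Y\delta\|^2/m\ge\|\delta\|^2/4$ or $\|\delta\|\le12\kappa|\delta|_*/\sqrt m$. In both cases,

$$
\frac{\|\mathbb Y\delta\|^2}m\ge\frac{\|\delta\|^2}4-\frac{6\kappa|\delta|_*}{\sqrt m}\qquad\text{whenever }\|\delta\|\le2. \tag{A.3}
$$

*Gradient.* Put $\beta=(u'\Gamma u)^{1/2}\in(0,\kappa]$ and $\eta=\mathbb Yu/\beta\sim N(0,I_m)$. Regressing the columns of $\mathbb Y$ on $\eta$ gives

$$
\xi:=\frac{\mathbb Y'\mathbb Yu}m-e_i=\Gamma(u-v^*)+\Big(\frac{\|\eta\|^2}m-1\Big)\Gamma u+\frac{\beta\|\eta\|}m\,g,
$$

where $g\sim N(0,\Gamma-\Gamma uu'\Gamma/\beta^2)$. Outside an event of probability at most $e^{-m/2}$, we have $\|\eta\|\le2\sqrt m$. Then (A.2) gives, for all $\delta$,

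$$
|\langle\xi,\delta\rangle|\le\frac{6\kappa^2|\delta|_*}{\sqrt m}+\tau\|\delta\|,\qquad
\tau=\kappa^2\|u-v^*\|+\kappa^2\Big|\frac{\|\eta\|^2}m-1\Big|+\frac{2\kappa\zeta}{\sqrt m}. \tag{A.4}
$$

Here $\mathrm E\tau^2\le C_\kappa(\|u-v^*\|^2+1/m)$.

*Penalty.* Let $\Lambda^2=\sum_{l\le k}w_l^2\le2k\log(eq/k)$. Order the coordinates other than $i$ by listing the support of $u$ first, in decreasing order of $|u_l|$, and then the rest in decreasing order of $|\delta_l|$. Assigning the weights in this order gives

$$
|u+\delta|_*\ge|u|_*-\Lambda\|\delta\|+\sum_{l>k}w_l|\delta_{-i}|_{(l)}\ge|u|_*+|\delta|_*-2\Lambda\|\delta\|. \tag{A.5}
$$

*Conclusion.* Take $\delta=\hat v-u$, so that $\|\delta\|\le2$. Optimality in (2.4) implies

$$
\frac{\|\mathbb Y\delta\|^2}{2m}\le-\langle\xi,\delta\rangle+\frac{9\kappa^2}{\sqrt m}\big(|u|_*-|u+\delta|_*\big).
$$

Insert (A.3)–(A.5). Since $3\kappa+6\kappa^2\le9\kappa^2$, the terms in $|\delta|_*$ may be dropped, and

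$$
\|\delta\|\le8\big(\tau+18\kappa^2\Lambda/\sqrt m\big).
$$

The exceptional events contribute at most $C_\kappa e^{-cm}\le C_\kappa/m$ to $\mathrm E\|\delta\|^2$. The triangle inequality completes the proof. ∎

The last lemma is due to Mukherjee (2019) and rests on the signing method of Marcus, Spielman and Srivastava. We include the short derivation. Its final step is the Heilmann–Lieb argument for matching polynomials.

**Lemma 4.** *Suppose every row and column of a real matrix $B$ has Euclidean norm at most $\beta>0$. Then the signs of its entries can be changed so that its spectral norm is at most $2\beta$.*

*Proof.* Give the entries independent uniform signs, call the result $B_\pm$, and put

$$
Q=\begin{pmatrix}0&B_\pm\\B_\pm'&0\end{pmatrix}.
$$

For large $t$, the matrix $tI+Q$ is the sum of a fixed nonnegative diagonal matrix and the independent matrices $|Q_{il}|(e_i\pm e_l)(e_i\pm e_l)'$, $i<l$. By (F5), for some signing $\|B_\pm\|=\lambda_{\max}(Q)$ is at most the largest root of $\mathrm E\det(xI-Q)$.

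For an index set $U$, let $\phi_U(x)=\mathrm E\det(xI-Q_{UU})$, with $\phi_\emptyset=1$. Only involutions contribute to the expected determinant. Hence, for $i\in U$,

$$
\phi_U=x\,\phi_{U\setminus\{i\}}-\sum_{l\in U\setminus\{i\}}Q_{il}^2\,\phi_{U\setminus\{i,l\}} .
$$

For $x\ge2\beta$, induction on $|U|$ gives $\phi_U\ge(x-\beta)\phi_{U\setminus\{i\}}\ge\beta\phi_{U\setminus\{i\}}>0$. So no root is as large as $2\beta$. ∎

**Proof of Theorem 1.** Replacing $\mathbb X$ by $\sqrt\theta\,\mathbb X$ and $\Omega$ by $\Omega/\theta$ divides the criterion by $\theta$. We may therefore assume $\theta=1$.

A support $\mathcal Z=(\mathcal Z_b)$ specifies a subset of each cell. Put $H_{\mathcal Z}=\sum_bh_b(|\mathcal Z_b|)$. The matrices (2.1) with this support lie in the image of the cubic map $(A,K)\mapsto(I-A)'K(I-A)$, in which the off-diagonal entries outside $\mathcal Z$ are set to zero. This map has $p+\sum_b|\mathcal Z_b|\le p+H_{\mathcal Z}$ free variables. Let $Y_{\mathcal Z}$ be the corresponding supremum in Lemma 2.

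Counting supports gives

$$
\sum_{\mathcal Z}e^{-2H_{\mathcal Z}}=\prod_b\sum_{s=0}^{N_b}\binom{N_b}se^{-2h_b(s)}\le\prod_b\sum_{s\ge0}e^{-s}\le e^p .
$$

Set $\lambda_0=80(C_0+2)$ and $\Xi=\max_{\mathcal Z}(Y_{\mathcal Z}-\lambda H_{\mathcal Z})$. By Lemma 2,

$$
\mathrm E\,e^{\Xi/80}\le\sum_{\mathcal Z}e^{C_0(p+H_{\mathcal Z})-(C_0+2)H_{\mathcal Z}}\le e^{(C_0+1)p}.
$$

Since $80(C_0+1)p+1\le\lambda p$ and $\lambda\ge80$, Jensen's and Markov's inequalities give

$$
\mathrm E(\Xi+1)\le\lambda p,\qquad \Pr\{\Xi+1>\lambda(p+x)\}\le e^{-x}. \tag{A.6}
$$

For every $0\prec\Omega\preceq I$, the definition of $\Xi$ and (2.3) yield

$$
\begin{aligned}
\frac n4\|\hat\Omega-\Omega_0\|_F^2&\le\Xi+\lambda H(\hat\Omega)+\ell(\hat\Omega)-\ell(\Omega_0)\\
&\le\Xi+1+\lambda H(\Omega)+\ell(\Omega)-\ell(\Omega_0).
\end{aligned}
$$

Taking $\Omega=\Omega_0$ and using (A.6) proves (a). For (b), take expectations and use

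$$
\mathrm E\{\ell(\Omega)-\ell(\Omega_0)\}=\frac n2\|\Sigma_0^{1/2}(\Omega-\Omega_0)\|_F^2.\qquad∎
$$

**Proof of Theorem 2.** By the rescaling in Steps 0 and 4, we may assume $\theta=1$, so that $I\preceq\Sigma_0\preceq\kappa I$. Since $R$ is nondecreasing, we may also assume $\mathbf s=\mathbf s(\Omega_0)$. Write $A_j,D_j,K_j$ for the true blocks and $T_{0[j]}$ for the $j$th block row of $T_0$.

We have $D_j=T_{0[j]}\Sigma_0T_{0[j]}'\succeq I$ and $D_j\preceq\operatorname{Cov}(X^{(j)})\preceq\kappa I$. Therefore

$$
\kappa^{-1}I\preceq K_0\preceq I,\qquad T_0'T_0\preceq\kappa\Omega_0\preceq\kappa I. \tag{A.7}
$$

The true factors thus belong to the closed convex sets in Steps 2 and 3. Projection onto these sets cannot increase the Frobenius error.

*The regression factor.* Let variable $i$ belong to group $j\ge2$. Let $a_i$ be its row of $A_j$, with $k_i$ nonzero entries. In Step 1, $\Gamma$ is a principal submatrix of $\Sigma_0$. The vector $v^*=\Gamma^{-1}e_i$ lies in $\mathcal V_i$ and satisfies $v^*_{-i}=-v_i^*a_i$. The map $v\mapsto v_{-i}/v_i$ is $C_\kappa$-Lipschitz on $\mathcal V_i$.

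Applying Lemma 3 with $u=v^*$ and with $u=v_i^*e_i$ shows that the estimated row $\bar a_i$ satisfies

$$
\mathrm E\|\bar a_i-a_i\|^2\le C_\kappa\Big[\frac1n+\min\Big\{\frac{k_i\log(eq_j/k_i)}n,\ \|a_i\|^2\Big\}\Big].
$$

Let $b$ be the regression cell of group $j$. Concavity gives $\sum_ik_i\log(eq_j/k_i)\le h_b(s_b)$. By (A.7),

$$
\sum_i\|a_i\|^2=\|A_j\|_F^2\le\kappa\operatorname{rank}(A_j)\le\kappa\min(s_b,r_b).
$$

Summing over rows and groups proves $\mathrm E\|\tilde T-T_0\|_F^2\le C_\kappa R(\mathbf s)$.

*The residual factor.* Condition on $\mathbb X_1$ and put $\Delta_j=\tilde T_{[j]}-T_{0[j]}$. The vector $\Delta_jX$ involves only earlier groups, so it is independent of $\epsilon_j$. The rows of $\mathbb X_2\tilde T_{[j]}'$ are therefore independent Gaussian vectors with covariance

$$
\Gamma_j=\tilde T_{[j]}\Sigma_0\tilde T_{[j]}'=D_j+\Delta_j\Sigma_0\Delta_j',\qquad I\preceq\Gamma_j\preceq\kappa^2I.
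$$

Since $\|\Delta_j\|\le2\sqrt\kappa$,

$$
\|\Gamma_j^{-1}-K_j\|_F\le\|\Gamma_j-D_j\|_F\le2\kappa^{3/2}\|\Delta_j\|_F .
$$

Apply Lemma 3 to column $i$ with $u=K_je_i$ and with $u=(K_j)_{ii}e_i$. Both vectors lie in $\mathcal V_i$. Let $b$ now be the residual cell of group $j$, and let $k_i$ count the nonzero off-diagonal entries in column $i$ of $K_j$. Then $\sum_ik_i=2s_b$, and concavity gives

$$
\sum_ik_i\log\{e(p_j-1)/k_i\}\le2h_b(s_b).
$$

By (A.7), the squares of the off-diagonal entries of $K_j$ sum to at most $\min(2s_b,p_j)$. Hence

$$
\mathrm E\big(\|\bar K_j-K_j\|_F^2\mid\mathbb X_1\big)\le C_\kappa\big(\|\Delta_j\|_F^2+p_j/n+\rho_b\big),
$$

where $\rho_b$ is omitted if $p_j=1$. Summing over $j$ and taking expectations completes (a).

For (b), use

$$
\tilde\Omega-\Omega_0=(\tilde T-T_0)'\tilde K\tilde T+T_0'(\tilde K-K_0)\tilde T+T_0'K_0(\tilde T-T_0).
$$

This gives $\|\tilde\Omega-\Omega_0\|_F\le2\sqrt\kappa\,\|\tilde T-T_0\|_F+\kappa\|\tilde K-K_0\|_F$, and (b) follows from (a). ∎

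**Proof of Theorem 3.** Write $R=R(\mathbf s)$. Let $\gamma=\min\{1/2,(\kappa-1)/(\kappa+1)\}$, with $\gamma=1/2$ for $\kappa=\infty$. We construct a prior on matrices with the required sparsity and with $\|\Omega-I\|\le\gamma$. Multiplication by $\theta/(1+\gamma)$ places these matrices in $\mathcal P(\mathbf s,\theta,\kappa)$. It therefore suffices to bound their Bayes risk below by $c_\kappa R$.

*Step 1: segments.* In each cell with $s_b\ge1$, choose a rectangle as follows.

- In the regression cell of group $j$, take all rows and the columns $l$ with $q_j/2<l\le q_j$.
- In the residual cell of group $j$, take the last $\lceil p_j/2\rceil$ rows and the first $\lfloor p_j/2\rfloor$ columns of that group.

The rectangle has $P_b\ge N_b/2$ positions. Inside it, choose $S_b=\lceil s_b/2\rceil\le P_b$ disjoint sets, called segments, of $\lfloor P_b/S_b\rfloor$ positions each. Give these segments the amplitude $(\rho_b/S_b)^{1/2}$. In addition, let each diagonal position be a segment with amplitude $n^{-1/2}$.

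Write $\nu_\sigma$ for the size of segment $\sigma$ and $a_\sigma$ for its amplitude. For a segment in cell $b$ we have $\nu_\sigma+1\ge\max\{2,N_b/(2s_b)\}$, and so $eN_b/s_b\le(\nu_\sigma+1)^4$. It follows that

$$
\sum_\sigma a_\sigma^2=R,\qquad a_\sigma^2\le2,\qquad na_\sigma^2\le8\log(\nu_\sigma+1). \tag{A.8}
$$

Let the labels $\omega_\sigma$ be independent and uniform on $\{0,1,\dots,\nu_\sigma\}$. Form a lower triangular matrix $B^0$ by placing $a_\sigma$ at the $\omega_\sigma$th position of each segment. The segment is left empty when $\omega_\sigma=0$, and all other entries are zero.

*Step 2: the spectral norm.* An entry of $B^0$ in rectangle $b$ has expected square at most $\rho_b/P_b$. So a rectangle with $u$ rows and $v$ columns contributes at most $\rho_b/u$ to the expected squared norm of a row, and at most $\rho_b/v$ to that of a column.

For a row, the diagonal, regression and residual parts contribute at most $1$, $1$ and $2$. The total is at most $4$.

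For column $l$, the diagonal and residual parts contribute at most $1$ and $3$. The regression parts contribute at most

$$
\sum_{j:\,l\le q_j<2l}\frac{2\min(p_j,q_j)}{q_j}\le4 .
$$

Indeed, the last summand is at most $2$. The sizes $p_j$ in the other summands add up to less than $l$, and each has $q_j\ge l$. The total for a column is thus at most $8$.

Delete from $B^0$ every entry whose row or column has squared norm above $512$. Given any nonzero value of $\omega_\sigma$, the squared norms of the row and column of that entry have expected sum at most $2a_\sigma^2+12\le16$. By Markov's inequality, segment $\sigma$ loses its entry with probability at most $1/32$.

For each value of $\omega=(\omega_\sigma)$, fix a signing of the remaining entries as in Lemma 4. The resulting matrix $B=B(\omega)$ satisfies $\|B\|\le2\sqrt{512}<46$ and $\|B\|_F^2\le R$.

*Step 3: the inverse covariance matrices.* For a lower triangular $B$ with $\|B\|\le46$, let $B_D$ be its block diagonal part and $B_A=B-B_D$. Then $\|B_D\|\le46$ and $\|B_A\|\le92$. For $0<\varepsilon\le1$, put

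$$
\Omega(B)=(I+\varepsilon B_A)'\{I+\varepsilon(B_D+B_D')\}(I+\varepsilon B_A).
$$

The remainder $\Omega(B)-I-\varepsilon(B+B')$ is a sum of a fixed number of products of two or three factors, each equal to $\varepsilon B_A$, $\varepsilon B_D$ or a transpose. Its spectral norm is therefore at most $C\varepsilon^2$, and it is $C\varepsilon^2$-Lipschitz in $B$ for the Frobenius norm.

Every lower triangular $Q$ satisfies $\sqrt2\|Q\|_F\le\|Q+Q'\|_F\le2\|Q\|_F$. Hence, if $\varepsilon$ is small in terms of $\gamma$ alone, then $\|\Omega(B)-I\|\le\gamma$ and

$$
\varepsilon\|B-\bar B\|_F\le\|\Omega(B)-\Omega(\bar B)\|_F\le3\varepsilon\|B-\bar B\|_F \tag{A.9}
$$

for all such $B,\bar B$. By uniqueness of (2.1), $s_b(\Omega(B(\omega)))\le s_b$ for every cell.

*Step 4: information.* Draw $\omega$, and then draw $\mathbb X$ with inverse covariance $\Omega(B(\omega))$. The eigenvalues $\mu_l$ of this matrix lie in $[1/2,3/2]$. Given $\omega$, the Kullback–Leibler divergence of the law of $\mathbb X$ from the standard Gaussian law is

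$$
\frac n2\sum_l(\mu_l^{-1}-1+\log\mu_l)\le Cn\|\Omega(B)-I\|_F^2\le C\varepsilon^2nR .
$$

Since the labels are independent, their mutual informations with the data satisfy

$$
\sum_\sigma\mathcal I(\omega_\sigma;\mathbb X)\le\mathcal I(\omega;\mathbb X)\le C\varepsilon^2nR. \tag{A.10}
$$

Given an estimator $\check\Omega$, choose $\check B$ among the finitely many matrices $B(\omega)$ to minimize $\|\Omega(\check B)-\check\Omega\|_F$. By (A.9),

$$
\varepsilon\|\check B-B\|_F\le2\|\check\Omega-\Omega(B)\|_F. \tag{A.11}
$$

Let $\check\omega_\sigma$ be the position of the nonzero entry of $\check B$ in $\sigma$, or $0$ if there is none. Put $\pi_\sigma=\Pr(\check\omega_\sigma\ne\omega_\sigma)$.

The binary entropy of $1/8$ is less than $0.38$. If $\pi_\sigma\le1/8$, Fano's inequality and (A.8) therefore give

$$
\mathcal I(\omega_\sigma;\mathbb X)\ge\tfrac78\log(\nu_\sigma+1)-0.38\ge\tfrac14\log(\nu_\sigma+1)\ge\frac{na_\sigma^2}{32}.
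$$

By (A.10), the sum of $a_\sigma^2$ over these segments is at most $R/2$ once $\varepsilon$ is below an absolute constant. Consequently $\sum_\sigma a_\sigma^2\pi_\sigma\ge R/16$.

If $\check\omega_\sigma\ne\omega_\sigma$ and no entry of $\sigma$ was deleted in forming $B$, then $\sigma$ contributes at least $a_\sigma^2$ to $\|\check B-B\|_F^2$. Thus

$$
\mathrm E\|\check B-B\|_F^2\ge\sum_\sigma a_\sigma^2\Big(\pi_\sigma-\frac1{32}\Big)\ge\frac R{32}.
$$

By (A.11), the Bayes risk of $\check\Omega$ is at least $\varepsilon^2R/128$. The number $\varepsilon$ depends only on $\gamma$, and $\gamma=1/2$ for all $\kappa\ge3$. ∎
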